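# Box-constrained vector optimization: the exponential cost of descent with multiplicative weights

Claude

*Autonomous unpublished manuscript*

**Summary.** Miglierina, Molho and Recchioni proposed an interior method for box-constrained vector optimization in which the weights of the objectives receive one multiplicative correction per iteration. The method discretizes a flow along which every objective decreases. We show that keeping this property has an exponential cost, however the step sizes are chosen. For three linear objectives on $[0,1]^n$ and a suitable starting point, every interior run that never increases an objective needs $2^{\Omega(n)}$ iterations to reach a constant accuracy. For a second linear problem, a uniformly random starting point and an accuracy of order $1/\log n$, every such run needs at least $2^{n^{1/4-o(1)}}$ iterations, with probability tending to one. Expressed in terms of the relative accuracy, the first bound is optimal for linear objectives up to a logarithmic factor in the exponent. The cost on linear problems becomes polynomial if there are only two objectives, if descent is not required, or if the weights may be reset.

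**Keywords:** Multi-objective optimization, affine scaling, multiplicative weights, step sizes, complexity lower bounds.

## 1 Introduction

We write $\|\cdot\|$ for the Euclidean norm of $\mathbb R^n$, $\|\cdot\|_1$ for the $\ell_1$ norm and $\log$ for the natural logarithm. Inequalities between vectors are componentwise. Let $B=[0,1]^n$ and let $F=(F_1,\dots,F_s)^T$, $s\ge2$, be continuously differentiable near $B$. We consider the problem

$$\min_{x\in B}F(x).\tag{1}$$

Let $D(x)$ be the diagonal matrix with entries $x_j(1-x_j)$, and let $\Sigma$ be the unit simplex of $\mathbb R^s$. For $x\in B$ and $\lambda\in\Sigma$ we set

$$g_i=D(x)\nabla F_i(x),\qquad v=\sum_{i=1}^s\lambda_ig_i,\qquad r_i=g_i^Tv,\qquad z_i=r_i-\|v\|^2.\tag{2}$$

We denote by $v^*(x)$ the element of least norm in the convex hull of $g_1,\dots,g_s$, and we put $s_{F,B}(x)=\|v^*(x)\|$.

Miglierina, Molho and Recchioni [9] study the flow $\dot x=-D(x)v^*(x)$, along which all the objectives decrease. To avoid computing $v^*$ at each step, they use the iteration

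$$x^{k+1}=x^k-h_kD(x^k)\,v(x^k,\lambda^k),\qquad \lambda_i^{k+1}=\lambda_i^k\bigl(1-\mu_kz_i(x^k,\lambda^k)\bigr),\qquad \lambda_i^0=\frac1s.\tag{3}$$

This is formula (37) of [9]. Their Algorithm A takes $h_k=h$ and $\mu_k=h^2$, and stops at a point of the following kind.

**Definition 1.** *A point $x\in B$ is $\epsilon$-critical if $s_{F,B}(x)\le\epsilon$.*

For the iteration, Theorem 2 of [9] asserts only that the weighted sum $(\lambda^k)^TF(x^k)$ decreases, and it gives no rate. We ask whether better step sizes can restore the descent of every objective at a reasonable cost.

**Definition 2.** *A run is a sequence satisfying (3) with $h_k\ge0$, $\mu_k\ge0$, $x^k\in\operatorname{int}B$ and $\lambda^k>0$ for all $k$. It is a descent run if $F(x^{k+1})\le F(x^k)$ for all $k$. An iteration with $h_k>0$ is called a move.*

The step sizes may be chosen with complete knowledge of the problem. Line searches and long steps are included. So are inner loops that adjust the weights while $x$ stays fixed; each inner step counts as an iteration.

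Our results concern linear objectives. Let $\Delta$ be an upper bound for the numbers $\|\nabla F_i\|_1$, which are the oscillations of the objectives on $B$, and let $\chi=\Delta/\epsilon\ge2$.

- An $\epsilon$-critical point can be reached within $\chi$ iterations if descent is not required, and by a descent run within $4\chi$ iterations if $s=2$. For every $s$, some descent run takes at most $\chi^{16\chi}\log s$ iterations (Theorem 1).
- For arbitrarily large $n$ there are three linear objectives with coefficients in $\{1,-3,-11\}$, and a starting point, for which every descent run needs $2^{\Omega(n)}$ iterations to reach a $\frac12$-critical point. Here $\chi=22n$ (Theorem 2).
- For a rescaled problem of the same form, with a uniformly random starting point and $\epsilon=1/(20\log n)$, every descent run needs at least $2^{n^{1/4}/\log^5n}$ iterations, with probability tending to one (Theorem 3). Uniform sampling is one of the initializations proposed in [9].

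We now recall the closest earlier work. Steepest descent with exact weights [5] has polynomial complexity on smooth unconstrained problems [6]. For such problems, polynomial bounds are also known for methods that update the weights once per iteration and stay close to the steepest descent direction. Zhang et al. [12] use a projected, regularized update after an initial phase. Chayti, Mirrokni and Jaggi [3] use a multiplicative update with regularization and a floor on the weights, after a burn-in. Iteration (3) has none of these devices, and we show that no comparable guarantee holds for it (Remark 1).

It is known that learning rules with a long memory can have geometrically growing waiting times. The idea goes back to Shapley [11], and Cai et al. [2] identify this lack of forgetfulness as a cause of slow convergence in games. Exponential lower bounds were proved for fictitious play in [10] and for follow-the-regularized-leader, including multiplicative weights, by Anagnostides et al. [1]. The bound in [1] uses a nonconcave potential, a growing number of weights and learning rates $k^{-\alpha}$. Ours uses linear objectives and three weights, and it holds for all step sizes at once. The update of $x$ in (3) is a form of Dikin's affine scaling [4], whose trajectories can follow the edges of a Klee–Minty cube [8]. That phenomenon is not the cause here, since with exact weights our first example takes $O(n)$ steps.

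Section 2 analyses (3) on a family of linear problems. Section 3 proves the upper bounds. Section 4 proves the lower bounds on two test problems.

## 2 The dynamics of a problem with three linear objectives

Split $\{1,\dots,n\}$ into nonempty sets $I$ and $J$, let $\kappa>0$, and put $X=\sum_{j\in I}x_j$, $Y=\kappa\sum_{j\in J}x_j$. In this section the objectives are

$$F_1=X-11Y,\qquad F_2=Y-11X,\qquad F_3=-3X-3Y.\tag{4}$$

Let $\rho_1=\lambda_1/\lambda_3$ and $\rho_2=\lambda_2/\lambda_3$. We have $\lambda^TF=-pX-qY$, where

$$p=\lambda_3(3-\rho_1+11\rho_2),\qquad q=\lambda_3(3+11\rho_1-\rho_2).\tag{5}$$

The quantities $p,q$ are linear in $\lambda$, and $p+q\ge6$ on $\Sigma$. With $a(\eta)=\eta^2(1-\eta)^2$, define

$$W_X=\sum_{j\in I}a(x_j),\qquad W_Y=\kappa^2\sum_{j\in J}a(x_j),\qquad P=pW_X,\qquad Q=qW_Y.$$

A superscript $+$ denotes the value after one iteration. Formulas (2) and (3) give

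$$x_j^+=x_j+hp\,a(x_j)\quad(j\in I),\qquad x_j^+=x_j+\kappa hq\,a(x_j)\quad(j\in J),\tag{6}$$

$$r_1=11Q-P,\qquad r_2=11P-Q,\qquad r_3=3P+3Q.\tag{7}$$

In particular $X^+-X=hP$, $Y^+-Y=hQ$ and $F_i^+-F_i=-hr_i$.

We say that $x$ is of *type 1* if $W_X\ge275W_Y$, and of *type 2* if $W_Y\ge275W_X$. The first lemma shows that the type of a point constrains the weights with which a descent run can leave it.

**Lemma 1.** *For the objectives (4) we have:*

*(a) $s_{F,B}(x)^2\ge18\min\{W_X,W_Y\}$;*

*(b) in every move of a descent run, $p>0$, $q>0$ and $Y^+-Y\le11(X^+-X)$;*

*(c) if such a move starts at a point of type $i$, then $\rho_i\ge2$.*

*Proof.* Assertion (a) follows from $\|v\|^2=p^2W_X+q^2W_Y$ and $p+q\ge6$.

In a move of a descent run we have $r_1,r_2\ge0$, that is, $P\le11Q$ and $Q\le11P$. One of $P,Q$ is positive, so both are. This gives (b).

For (c), by symmetry take $i=1$. If $\rho_1<2$, then (5) gives $p>\lambda_3$ and $q<25\lambda_3$. Hence $P>275\lambda_3W_Y>11Q$, a contradiction. ∎

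The history of the weights is recorded by the quantities

$$V_1=\rho_1^2\rho_2,\qquad V_2=\rho_1\rho_2^2,\qquad V=\max\{V_1,V_2\}.$$

**Lemma 2.** *In every iteration of every run we have:*

*(a) $\rho_i^+\le3\rho_i$ and $V_i^+\le2V_i$ for $i=1,2$;*

*(b) $V_1^+\le V_1$ if $q\ge0$, and $V_2^+\le V_2$ if $p\ge0$;*

*(c) $V^+\le V$.*

*Proof.* The numbers $1-\mu z_i$ are positive. Put $\phi_i=\rho_i^+/\rho_i=(1-\mu z_i)/(1-\mu z_3)$. By (7), $2z_1+z_2-3z_3=12Q$, so

$$2\phi_1+\phi_2=3-\frac{12\mu Q}{1-\mu z_3}.$$

Suppose $q\ge0$. Then $2\phi_1+\phi_2\le3$, and in particular $\phi_1,\phi_2\le3$. Apply the arithmetic–geometric mean inequality to $(\phi_1,\phi_1,\phi_2)$ and to $(2\phi_1,\phi_2/2,\phi_2/2)$. It gives $\phi_1^2\phi_2\le1$ and $\phi_1\phi_2^2\le2$. The symmetric statements hold when $p\ge0$. Since one of $p,q$ is positive, (a) and (b) follow.

If $p\ge0$, then $V_2^+\le V$ by (b). If $p<0$, then $\rho_1>11\rho_2$ by (5), so $V_2^+\le2V_2<V_1\le V$. The same argument applies to $V_1^+$, which proves (c). ∎

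The next result shows that each change of type at least squares $V$.

**Proposition 1.** *Suppose that a descent run makes moves at iterations $k_1<\dots<k_m$, $m\ge2$, from points whose types alternate. Then $k_m\ge2^{m-2}$.*

*Proof.* We write $\rho_i(k)$, $V_i(k)$, $V(k)$ for the values at iteration $k$. By Lemma 2(c), $V\le1$ throughout. Hence $\rho_1\ge2$ and $\rho_2\ge2$ never hold together.

Let $k<k'$ be consecutive terms of the list. By Lemma 1(c) and symmetry, we may assume $\rho_1(k)\ge2$ and $\rho_2(k')\ge2$. Let $j$ be the last index in $[k,k')$ with $\rho_1(j)\ge2$. Then

$$V_2(j+1)\le2V_2(j)=\frac{2V_1(j)^2}{\rho_1(j)^3}\le\frac{V(k)^2}{4}.$$

At the indices $j+1,\dots,k'$ we have $\rho_1<2$, hence $p>0$, so $V_2$ does not increase between $j+1$ and $k'$. Moreover $V(k')=V_2(k')$, because $\rho_2(k')>\rho_1(k')$. Therefore

$$V(k')/4\le\bigl(V(k)/4\bigr)^2.\tag{8}$$

We also have $\rho_2(k)=V_1(k)/\rho_1(k)^2\le V(k)/4$. Since $\rho_2(k')\ge2$, Lemma 2(a) yields

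$$3^{k'-k}\ge8/V(k).\tag{9}$$

Iterating (8) gives $V(k_{m-1})/4\le4^{-2^{m-2}}$. Inequality (9) for the last pair now gives $k_m-k_{m-1}\ge2^{m-2}$. ∎

To apply Proposition 1 we must control the types of the iterates without knowing the step sizes. We begin with one step of one coordinate.

**Lemma 3.** *Let $\tau>0$. For $u\ge3$ put $\eta=1/u$, $\eta^+=\eta+\tau a(\eta)$ and $U_\tau(u)=1/\eta^+$. Then:*

*(a) $U_\tau$ is convex, and $\exp\bigl(-(\tau+3)(\eta^+-\eta)\bigr)\le U_\tau'(u)\le1$;*

*(b) $\tau-(\tau+5)\log(\eta^+/\eta)\le u-U_\tau(u)\le\tau$.*

*Proof.* Put $\theta=\tau\eta(1-\eta)^2$ and $\beta=(1-2\eta)/(1-\eta)\in[\frac12,1)$. Then $\eta^+=\eta(1+\theta)$, and differentiation gives

$$U_\tau'(u)=\frac{1+2\beta\theta}{(1+\theta)^2}\in(0,1].$$

This expression increases with $\beta$ and decreases with $\theta$. As $u\ge3$ grows, $\beta$ increases and $\theta$ decreases, so $U_\tau$ is convex. Since $1-\beta\le3\eta/2$ and $\theta\le\tau\eta$,

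$$\frac1{U_\tau'(u)}-1\le\theta^2+2(1-\beta)\theta\le(\tau+3)\eta\theta=(\tau+3)(\eta^+-\eta).$$

This proves (a). For (b), note that $u-U_\tau(u)=\tau(1-\eta)^2/(1+\theta)$ and $2\tau\eta\le5\theta$. Hence

$$0\le\tau-\bigl(u-U_\tau(u)\bigr)\le\frac{\tau\theta+2\tau\eta}{1+\theta}\le(\tau+5)\log(1+\theta).\qquad∎$$

Fix a descent run, and let $\xi^l$ be its *position* after $l$ moves, so that $\xi^0=x^0$. Consider one of the two groups of coordinates, $I$ or $J$. By (6) and Lemma 1(b), there are numbers $\tau_l>0$, common to the group, such that

$$\xi_j^{l+1}=\xi_j^l+\tau_l\,a(\xi_j^l).$$

We call $u_j=1/x_j^0$ the *label* of coordinate $j$. Labels are counted with multiplicity. We put $\sigma_l=\sum_{i<l}\tau_i$.

We define numbers $3=t_0<t_1<\cdots$ and increasing bijections $G_l:[t_l,\infty)\to[3,\infty)$ as follows. The map $G_0$ is the identity. The function $U_{\tau_l}\circ G_l$ is strictly increasing, unbounded, and smaller than $3$ at $t_l$. Let $t_{l+1}$ be the point where it equals $3$, and let $G_{l+1}$ be its restriction to $[t_{l+1},\infty)$. By Lemma 3, each $G_l$ is convex and $1$-Lipschitz. We call $t_l$ the *clock* of the group at position $\xi^l$.

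**Lemma 4.** *For each group we have:*

*(a) $\xi_j^l=1/G_l(u_j)$ if $u_j\ge t_l$, and $\xi_j^l>1/3$ if $u_j<t_l$;*

*(b) if $u_j\ge t_l$, then $G_l(u_j)\le3+u_j-t_l$ and $a(\xi_j^l)\ge\frac49G_l(u_j)^{-2}$, and a move from $\xi^l$ has $\tau_l<\frac32G_l(u_j)^2$;*

*(c) if $u_j<t_i$ and $i\le l$, then $1/(1-\xi_j^l)\ge1+(\sigma_l-\sigma_i)/9$;*

*(d) if $\tau_i\le\bar\tau$ for $i<l$, then $0\le\sigma_l-(t_l-3)\le(\bar\tau+5)\log t_l$.*

*Proof.* Assertion (a) follows by induction on $l$, because coordinates only increase.

A step with $\eta^+=\eta+\tau a(\eta)<1$ satisfies

$$\tau\eta^2(1-\eta)<1,\qquad \frac1{1-\eta^+}=\frac1{(1-\eta)\bigl(1-\tau\eta^2(1-\eta)\bigr)}\ge\frac1{1-\eta}+\tau\eta^2.$$

Assertion (b) follows from the first inequality, the Lipschitz bound and $\xi_j^l\le1/3$. Assertion (c) follows by summing the second inequality.

For (d), sum Lemma 3(b) along the points $G_0(t_l)=t_l,\,G_1(t_l),\dots,G_l(t_l)=3$. ∎

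When the steps are bounded, a coordinate contributes little to $W_X$ or $W_Y$ unless its label is close to the clock. Put $d=24e^9$ and $C_0=(1+d)^2$.

**Lemma 5.** *Suppose that $\tau_i\le24$ for $i<l$. Then $t_{i+1}-t_i\le d$ for $i<l$, and every coordinate of the group with $u_j\ge3$ satisfies*

$$a(\xi_j^l)\le C_0\,(1+|u_j-t_l|)^{-2}.\tag{10}$$

*Proof.* Let $i\le l$ and $u\ge t_i$. The numbers $1/G_0(u),\dots,1/G_i(u)$ increase and stay in $(0,\frac13]$. The chain rule and Lemma 3(a) therefore give $G_i'(u)\ge e^{-27/3}=e^{-9}$. For $i<l$, Lemma 3(b) then yields

$$e^{-9}(t_{i+1}-t_i)\le G_i(t_{i+1})-3\le\tau_i.\tag{11}$$

This proves the first claim.

If $u_j\ge t_l$, then $1/\xi_j^l\ge3+e^{-9}(u_j-t_l)$, which gives (10). Otherwise $t_{i-1}\le u_j<t_i$ for some $1\le i\le l$. By (11) and Lemma 4(c),

$$1+t_l-u_j\le1+d+e^9(\sigma_l-\sigma_i)\le\frac{1+d}{1-\xi_j^l}.$$

This gives (10) again. ∎

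## 3 A computational method that decreases every objective

In this section $F$ is an arbitrary linear map with $\|\nabla F_i\|_1\le\Delta$, and $\chi=\Delta/\epsilon\ge2$. Note that $\|g_i\|\le\Delta/4$ on $B$. We use the test

$$r_i\ge\tfrac12\|v\|^2,\qquad i=1,\dots,s,\tag{12}$$

to select the step sizes in the following procedure, which we call Algorithm B.

*Step 1.* Take $x^0\in\operatorname{int}B$, uniform weights, and $k=0$.

*Step 2.* If $x^k$ is $\epsilon$-critical, stop.

*Step 3.* If (12) holds, set $h_k=1/\|v\|$ and $\mu_k=0$. Otherwise set $h_k=0$ and $\mu_k=32\epsilon^4/\Delta^6$.

*Step 4.* Apply (3), increase $k$ by one, and return to Step 2.

A step with $h=1/\|v\|$ changes $x_j$ by at most $x_j(1-x_j)$, so it stays in $\operatorname{int}B$. Also $|z_i|=|(g_i-v)^Tv|\le\Delta^2/8$, whence

$$|\mu_kz_i|\le4/\chi^4\le1/4.\tag{13}$$

Thus Algorithm B generates a run. The next lemma uses the usual entropy argument for multiplicative weights [7].

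**Lemma 6.** *Suppose that $x$ is not $\epsilon$-critical. Then:*

*(a) test (12) holds whenever $\|v-v^*\|\le\epsilon^2/\Delta$;*

*(b) starting from $(x,\lambda)$, Algorithm B performs at most $\frac{\chi^8}{16}\max_i\log(1/\lambda_i)$ iterations before its next move.*

*Proof.* The minimality of $v^*$ gives $g_i^Tv^*\ge\|v^*\|^2>\epsilon^2$. Therefore

$$r_i-\tfrac12\|v\|^2\ge\tfrac12\|v^*\|^2-\tfrac\Delta2\|v-v^*\|,$$

which proves (a).

Write $v^*=\sum_i\lambda_i^*g_i$ with $\lambda^*\in\Sigma$. If (12) fails, then by (a)

$$-\sum_i\lambda_i^*z_i=\|v\|^2-v^Tv^*\ge\|v-v^*\|^2>\epsilon^4/\Delta^2.$$

Using (13) and the inequality $\log(1-t)\ge-t-t^2$ for $|t|\le\frac14$, we obtain

$$\sum_i\lambda_i^*\log\frac{\lambda_i^+}{\lambda_i}\ge\frac{32}{\chi^8}-\frac{16}{\chi^8}.$$

So the nonnegative quantity $\sum_i\lambda_i^*\log(1/\lambda_i)$ loses at least $16/\chi^8$ in each such iteration. This proves (b). ∎

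**Theorem 1.** *Let $F$ be linear and $x^0\in\operatorname{int}B$. An $\epsilon$-critical point is reached:*

*(a) within $\chi$ iterations by a run that need not be a descent run, and also within $\chi$ iterations with descent if $v$ is replaced by $v^*$;*

*(b) within $4\chi$ iterations by a descent run, if $s=2$;*

*(c) within $\chi^{16\chi}\log s$ iterations by Algorithm B, which generates a descent run;*

*(d) within $\chi^9\log s$ iterations, with descent, if Algorithm B resets the weights to $1/s$ after each move.*

*Proof.* (a) With $h_k=1/\|v\|$ and $\mu_k=0$, the mean of the objectives decreases by $\|v\|>\epsilon$ at each step before termination. With $v^*$ in place of $v$, each objective decreases by at least $\|v^*\|>\epsilon$. All these functions have oscillation at most $\Delta$ on $B$.

For the other assertions, observe that a move with $h=1/\|v\|$ satisfying (12) decreases every objective by more than $\epsilon/2$. There are therefore at most $2\chi$ such moves.

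(b) When $s=2$ we have $\lambda_1^+=\lambda_1-\mu\lambda_1\lambda_2(r_1-r_2)$. Here $r_1-r_2$ is the derivative of the convex function $\frac12\|v\|^2$ with respect to $\lambda_1$ along $\Sigma$. Hence one iteration with $h=0$ can bring $v$ arbitrarily close to $v^*$ while keeping $\lambda>0$. By Lemma 6(a), each move costs at most two iterations.

(c) Let $k_j$ be the number of iterations up to and including the $j$-th move, with $k_0=0$. By (13), $\log(1/\lambda_i^k)\le k+\log s$. Lemma 6(b) gives

$$k_{j+1}+\log s\le\Bigl(1+\frac{\chi^8}{16}\Bigr)(k_j+\log s)+1\le\chi^8(k_j+\log s).$$

We apply this at most $2\chi$ times. A recursion of the same kind underlies Theorem 3.4 of [1].

(d) By Lemma 6(b), the total is at most $2\chi\bigl(1+\frac{\chi^8}{16}\log s\bigr)\le\chi^9\log s$. ∎

## 4 Two test problems

Both problems have the objectives (4). Unless stated otherwise, labels, clocks and the numbers $\tau_l$, $\sigma_l$ refer to the group $I$.

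**Test 1.** Fix integers $M$ and $T$, in this order, such that

$$\frac M{36}\ge275\cdot5C_0,\qquad T\ge4d,\qquad \frac{4T}{9(3+d)^2}\ge275\cdot4C_0M.\tag{14}$$

These are absolute constants. For an integer $K\ge1$ let $L=KT$, $|I|=3L$, $|J|=ML$ and $\kappa=1$. Thus $n=(M+3)TK$. The starting point is specified by its labels.

- In $I$ we use each of $3,4,\dots,2L+2$ once, and in addition each of $T,2T,\dots,KT$ exactly $T$ times.
- In $J$ we use each of $3,4,\dots,L+2$ exactly $M$ times.

All the coordinates of $x^0$ lie in $[1/n,1/3]$.

**Theorem 2.** *In Test 1, every iterate $x^k$ with $k\le4^{K-1}$ of every descent run has the following properties:*

*(a) $s_{F,B}(x^k)>1/2$;*

*(b) there is $y\in B$ with $F_i(y)\le F_i(x^k)-4n/(M+3)$ for $i=1,2,3$.*

*Proof.* We first bound $W_Y$. Initially $Y\le M\log(1+L/2)\le ML/6$. Since $X$ can increase by at most $3L$, Lemma 1(b) gives $Y\le ML/6+33L\le ML/3$ throughout the run. By Lemma 4(a), the clock $t'$ of $J$ never exceeds $L+2$. Hence $[t',t'+1]$ always contains at least $M$ labels of $J$.

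By Lemma 4(b), all steps of the group $J$ are smaller than $24$, so Lemma 5 applies to it. Since $\sum_{u\in\mathbb Z}(1+|u-t|)^{-2}<4$ for every real $t$, Lemmas 4(b) and 5 give

$$M/36\le W_Y\le4C_0M\quad\text{at every position.}\tag{15}$$

Now consider a position with $t_l\le L$. The interval $[t_l,t_l+1]$ contains a label, so $W_X\ge1/36$, and a move from this position has $\tau_l<24$. Lemma 1(a) gives $s_{F,B}^2\ge1/2$, so (a) holds.

At least $L$ coordinates of $I$ are still at most $1/3$, and $Y\le ML/3$. We can therefore increase both $X$ and $Y$ by $2L/3$ within $B$. This lowers every objective by at least $4L$, so (b) holds too.

It remains to show that a descent run whose clock exceeds $L$ has made more than $4^{K-1}$ iterations. By Lemma 5, the clock advances by at most $d$ in each move from a position with $t_l\le L$. Let $1\le i\le K$.

Take the last position with $t_l\le(i-\frac12)T$. Its clock is at distance at least $T/4$ from every multiple of $T$. By (10),

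$$W_X\le4C_0+2C_0T\sum_{j\ge0}\bigl((j+\tfrac14)T\bigr)^{-2}\le4C_0+\frac{64C_0}T\le5C_0.$$

By (14) and (15), this position is of type 2.

Next take the last position with $t_l\le iT$. At least $T$ labels lie in $[t_l,t_l+d]$, so Lemma 4(b) gives $W_X\ge\frac49T(3+d)^{-2}$. By (14) and (15), this position is of type 1.

The run thus moves from $2K$ positions of alternating types, all with clock at most $L$. By Proposition 1, the last of these moves has index at least $2^{2K-2}$. ∎

In Test 1 the alternation is written into the starting point. We now show that the fluctuations of a random point also produce it.

**Test 2.** For an integer $\nu$ let $|I|=\nu$, $|J|=\nu^2$ and $\kappa=4000/\nu$, so that $n=\nu+\nu^2$. The starting point is uniformly distributed on $B$. The labels are then independent, with density $u^{-2}$ on $(1,\infty)$.

Put $R=\sqrt\nu$ and $b=64\log\nu$. For large $\nu$, divide $(R,2R]$ into half-open intervals of a common length $w\in[\log^4\nu,\,2\log^4\nu]$, which we call *windows*. Fix integers $d_0\ge24$ and $M_0$ such that

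$$\sum_{i\ge d_0}e^{-i/160}\le\frac12,\qquad \frac{4M_0}{9(d_0+4)^2}\ge3\cdot10^8.\tag{16}$$

**Lemma 7.** *With probability tending to one as $\nu\to\infty$, the following hold:*

*(a) at least $\nu^2/5$ coordinates of $J$ start in $[\frac14,\frac12]$, and at most $4R$ labels of $I$ are at least $R/2$;*

*(b) every subinterval of $[1,4R]$ of length $b$ contains a label;*

*(c) the right half of each window contains a point $\zeta$ such that $[\zeta,\zeta+1]$ contains at least $M_0$ labels, and $[\zeta-\delta,\zeta-\frac34\delta]$ contains a label for every $\delta\in[d_0,\zeta-3]$.*

*Proof.* The two counts in (a) are binomial with means $\nu^2/4$ and $2R$, so (a) follows from Chebyshev's inequality.

Extend the labels to an infinite independent sequence, and keep an initial segment whose length is an independent Poisson variable of mean $\nu/2$. This gives a Poisson process of intensity $\nu/(2u^2)$. With probability tending to one, it is contained in the set of labels. By thinning, it contains a Poisson process of constant intensity $1/32$ on $[1,4R]$. Since adding points preserves (b) and (c), it suffices to prove them for this last process.

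An interval of length $b/2$ is empty with probability $1/\nu$. A union bound over at most $4R$ consecutive intervals of this length proves (b).

For a fixed $\zeta\in(R,2R]$, consider the event that $[\zeta,\zeta+1]$ contains at least $M_0$ points and that $[\zeta-i,\zeta-\frac45i]$ is nonempty for all integers $i\in[d_0,4b]$. By (16) and independence, its probability is at least an absolute constant $\pi_0>0$. Together with (b), this event implies the property of $\zeta$ in (c). Indeed, for $\delta\le4b$ we take $i=\lfloor\delta\rfloor$, for which $\frac45i\ge\frac34\delta$. For $\delta>4b$ we use (b).

These events are independent for points $\zeta$ spaced $5b$ apart. The right half of a window contains $\Omega(\log^3\nu)$ such points, so all of them fail with probability $o(1/R)$. A union bound over the windows proves (c). ∎

**Theorem 3.** *In Test 2, with probability tending to one as $\nu\to\infty$, no descent run reaches a $\frac1{20\log n}$-critical point in fewer than $2^{\,n^{1/4}/\log^5n}$ iterations.*

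*Proof.* Assume the conclusions of Lemma 7, let $\nu$ be large, and take a descent run that reaches such a point.

By Lemma 1(b), the sum of the coordinates in $J$ increases by at most $11\nu/\kappa<\nu^2/40$. Hence at least $\nu^2/10$ of them stay in $[\frac14,\frac34]$, where $a\ge9/256$. Since $a\le1/16$ everywhere, we have $56250\le W_Y\le10^6$ throughout. A position is therefore of type 1 if $W_X\ge3\cdot10^8$, and of type 2 if $W_X\le200$.

As long as $t_l\le2R$, Lemmas 7(b) and 4(b) give

$$\tau_l\le\tfrac32(3+b)^2,\qquad W_X\ge\tfrac49(3+b)^{-2}.$$

By Lemma 1(a), such positions have $s_{F,B}\ge\sqrt8/(3+b)>1/(20\log n)$. So there is a first index $l^*$ with $t_{l^*}>2R$.

Lemma 4(d) gives $t_{l^*}\le3+\sigma_{l^*-1}+\tau_{l^*-1}\le3R$. The same lemma then provides a number $E=O(\log^3\nu)=o(w)$, independent of the run, with

$$|\sigma_l-t_l|\le E\quad(l\le l^*),\qquad \tau_l\le E,\quad t_{l+1}-t_l\le3E\quad(l<l^*).\tag{17}$$

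*Every window contains the clock of a position of type 1.* Take $\zeta$ from Lemma 7(c), and let $l$ be the last index with $t_l\le\zeta$. By (17), $t_l$ lies in the same window as $\zeta$. Put $\gamma=G_l(\zeta)$. We claim that $\gamma\le d_0+3$.

Suppose instead that $\gamma>d_0+3\ge27$. Since $\zeta<t_{l+1}$, we have $U_{\tau_l}(\gamma)<3$. Thus $\frac13<\frac1\gamma+\frac{\tau_l}{\gamma^2}$, which gives $\tau_l>\gamma^2/6$.

On the other hand, $\delta=\zeta-t_l$ satisfies $d_0<\gamma-3\le\delta\le\zeta-3$. Lemma 7(c) provides a label $u\in[t_l,t_l+\delta/4]$. By the convexity of $G_l$,

$$G_l(u)\le3+\frac{\gamma-3}4<\frac\gamma3.$$

Lemma 4(b) now gives $\tau_l<\gamma^2/6$. This contradiction proves the claim.

It follows that $G_l\le d_0+4$ on $[\zeta,\zeta+1]$. By Lemma 4(b) and (16), $W_X(\xi^l)\ge3\cdot10^8$, as required.

*At least $R/(4w)$ windows contain the clock of a position of type 2.* Let $l_0$ and $l_1$ be the first indices with clock larger than $R/2$ and $R$, respectively. By (17),

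$$\sigma_{l_1}-\sigma_{l_0}\ge R/3,\qquad \sigma_{l^*}-\sigma_{l_1}\ge3R/4.$$

By Lemma 4(c), each coordinate with label smaller than $R/2$ has $1-\xi_j^{l_1}\le27/R$. There are at most $4R$ other coordinates in $I$. Consequently

$$\sum_{l_1\le l<l^*}\tau_lW_X(\xi^l)=X(\xi^{l^*})-X(\xi^{l_1})\le\frac{27\nu}R+4R=31R.$$

In this range, the indices with $W_X>200$ therefore contribute less than $R/4$ to $\sum\tau_l$. The positions of type 2 must contribute at least $R/2$. By (17), the positions with clock in any one window contribute at most $w+3E\le2w$. This proves the assertion.

List these windows in increasing order, and select from them positions of type 1 and type 2 alternately. The run moves from each selected position. By Proposition 1 it makes at least $2^{R/(4w)-2}$ iterations. For large $\nu$, the exponent exceeds $n^{1/4}/\log^5n$. ∎

For comparison, Test 2 has $\Delta=O(\sqrt n)$. By Theorem 1(a), exact weights reach the same accuracy, with descent, in $O(\sqrt n\log n)$ iterations.

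We can now state the worst-case cost of descent. Let $N_s(\chi)$ be the least $N$ with the following property: in every dimension, for all $\epsilon>0$, all $s$ linear objectives with $\|\nabla F_i\|_1\le\chi\epsilon$ and all $x^0\in\operatorname{int}B$, some descent run reaches an $\epsilon$-critical point within $N$ iterations.

**Corollary 1.** *There is an absolute constant $c>0$ such that, for all sufficiently large $\chi$,*

$$N_2(\chi)\le4\chi,\qquad 2^{c\chi}\le N_s(\chi)\le\chi^{16\chi}\log s\quad(s\ge3).$$

*Proof.* The upper bounds are Theorem 1(b) and (c). For $s=3$, apply Theorem 2 with $\epsilon=1/2$ and $K=\lfloor\chi/(22(M+3)T)\rfloor$, noting that $\|\nabla F_i\|_1\le11n$.

For $s>3$, repeat the objective $F_3$ and let $\lambda_3$ denote the total weight of its copies. Only the initial ratios change, to $\rho_1=\rho_2=1/(s-2)$. We still have $V\le1$, so the proofs are unaffected. ∎

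**Remark 1.** The bound of Theorem 2 also holds for runs that merely stay near the steepest descent direction. In Test 1, consider a position of a descent run with clock at most $L$. By (10) and (15), the norms $\|g_i\|$ are at most an absolute constant $C_1$, while $g_i^Tv^*\ge\|v^*\|^2\ge1/2$. A move with $\|v-v^*\|\le1/(2C_1)$ therefore increases no objective. By induction, a run satisfying this fixed tolerance at every move is a descent run until its clock exceeds $L$. Theorem 2 thus applies to it.

**Remark 2.** Theorems 2 and 3 remain true for the exponential update $\lambda_i^+\propto\lambda_ie^{-\mu r_i}$, provided that $\mu\max_{i,j}(r_i-r_j)\le\log(3/2)$ at every iteration. Indeed, in this case $\phi_i\le3/2$ and $\phi_1^2\phi_2=e^{-12\mu Q}$. For $q\ge0$ we obtain $\phi_1^2\phi_2\le1$ and $\phi_1\phi_2^2\le\phi_2^{3/2}<2$, and the case $p\ge0$ is symmetric. So Lemma 2 holds, and the lower bounds use the weight update only through that lemma.

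We have not optimized the constants, so the lower bounds are asymptotic statements. Whether the factor $\log\chi$ between the two exponents in Corollary 1 can be removed is left open.
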